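# Gradient Descent on Analytic Strict-Saddle Landscapes Is Small-Disturbance ISS with Failure Probability Zero or exp(−Θ(1/δ))

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies perturbed gradient descent in the presence of saddle points that need not be isolated. The objective function is real analytic with compact sublevel sets, and each critical point is a global minimizer or a strict saddle. The initial point is drawn uniformly from a sublevel set, and the step size is below $1/L$. The gradient errors have size at most $\delta$, are fixed before the initial point is drawn, and may depend on the state with a small Lipschitz constant. We prove that an input-to-state stability (ISS) estimate holds from step $k$ onward, except with probability $O(e^{-c\min\{k,1/\delta\}})$. For small $\delta$, the worst-case probability of being trapped forever is either zero or $e^{-\Theta(1/\delta)}$, and an explicit condition on the Hessian spectrum decides which. For a quartic polynomial, the second case occurs even with additive errors of size $O(1/k)$, whereas errors of size $o(1/k)$ never trap a set of positive measure. Analyticity cannot be weakened to smoothness, even for exact gradients. The results are applied to two-layer LQR policies with a balancing penalty.

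## 1. Introduction

Gradient descent is routinely run on nonconvex problems with inexact gradients. Two separate theories support this practice. One shows that small gradient errors cause a small loss of accuracy, provided that all critical points are minimizers. The other shows that saddle points are avoided from almost every initial point, provided that the gradients are exact. Factorized and overparameterized models have both inexact gradients and continua of saddle points. It is therefore important to know whether the two guarantees hold together.

Input-to-state stability (ISS) is the natural language for the first theory. Cui, Jiang, Sontag and Braatz [9] prove that gradient descent is small-disturbance ISS under a nonlinear Polyak–Łojasiewicz ($\mathcal K$-PL) condition, which excludes saddle points. The second theory is developed in [15,20], and in [18] for varying step sizes. For an analytic objective whose nonoptimal critical points are strict saddles, almost every bounded gradient trajectory converges to a minimizer; see the account in [21].

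Less is known when saddles and errors occur together. ISS with respect to the whole critical set [3] does not distinguish saddles from minimizers. Avoidance theorems for stochastic gradients, such as [17], require noise that excites the unstable directions. The closest result is that of Angeli and Praly [4]. They establish almost ISS, in the sense of [2], for continuous-time systems whose unwanted equilibria are exponentially unstable and *isolated*.

In this paper, we treat analytic strict-saddle functions with an arbitrary saddle set. We work on a compact sublevel set, with step size $\eta<1/L$, and with errors that have a small Lipschitz constant in the state. The conclusion of [4] turns out to be false in this generality. An arbitrarily small error can carry the iterate slowly along a continuum of saddles, so that every direction is contracted on average although some direction is expanded at each instant.

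We determine exactly when this can happen. On a connected component of the saddle set, let $\lambda_1\le\dots\le\lambda_r$ be the smallest initial group of Hessian eigenvalues that never meets the rest of the spectrum. Almost ISS for small disturbances holds if and only if $\prod_{i\le r}(1-\eta\lambda_i)>1$ everywhere on every component.

This criterion is an analogue of the dichotomy between volume hyperbolicity and sinks for $C^1$-generic diffeomorphisms, due to Bonatti, Díaz and Pujals [6]. Our upper bounds compare expansion with entropy, in the spirit of [8]. Our lower bound uses the sign change of eigenvectors around a conical eigenvalue crossing [13]; such crossings are also used in quantum control [7]. We combine this sign change with the Poincaré–Miranda theorem to cancel the leading coefficients of a characteristic polynomial.

The paper makes three contributions in the setting just described. First, we prove an ISS estimate that fails only with exponentially small probability (Theorem 1). Second, we show that the worst-case trapping probability is zero or $e^{-\Theta(1/\delta)}$, according to the spectral criterion (Theorem 2). When the criterion fails strictly and the crossings are conical, additive errors suffice for trapping (Theorem 3). Third, we show by examples that the error scales $1/\delta$ and $1/k$ are sharp for additive errors, and that analyticity cannot be replaced by smoothness (Theorems 4 and 5).

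Section 2 collects standard facts, and Section 3 defines the stability property. Section 4 proves the main results. Section 5 treats two-layer LQR policies, Section 6 gives the examples, and Section 7 concludes.

## 2. Notations and Facts

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{vol}$ for Lebesgue measure. The symmetric and the positive definite matrices are denoted by $\mathbb S^n$ and $\mathbb S^n_{++}$. The eigenvalues of $\nabla^2\mathcal J(z)$ are $\lambda_1(z)\le\dots\le\lambda_n(z)$, and $\lambda_{n+1}=\infty$. A critical point is a *strict saddle* if $\lambda_1<0$.

The $j$th exterior power of a matrix $M$ is $\Lambda^jM$. Its trace is the sum of the principal minors of order $j$, and is, up to sign, the $j$th coefficient of the characteristic polynomial of $M$. The positive constants $c$ and $C$ may change from line to line.

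**Lemma 1** ([5,16]). *Let $\mathcal J$ be real analytic near a compact set $\Omega$, with no critical point on $\partial\Omega$. The critical set in $\Omega$ has finitely many connected components. On each of them $\mathcal J$ is constant, and any two points are joined by a Lipschitz path in the component. If the set $\mathcal V$ of critical values is nonempty, there are $c_0>0$ and $\alpha\in(\frac12,1)$ such that*
$$\|\nabla\mathcal J(z)\|\ge c_0\operatorname{dist}(\mathcal J(z),\mathcal V)^{\alpha},\qquad z\in\Omega. \tag{1}$$

**Lemma 2** (Poincaré–Miranda [14]). *Let $f:[0,1]^l\to\mathbb R^l$ be continuous. If $f_j>0$ on $\{t_j=0\}$ and $f_j<0$ on $\{t_j=1\}$ for every $j$, then $f$ has a zero.*

**Lemma 3** (von Neumann–Wigner [19]). *The matrices in $\mathbb S^n$ with a repeated eigenvalue form a closed set that is a finite union of submanifolds of codimension at least two.*

Removing a set of this kind from a connected open subset of a Euclidean space leaves a connected dense set.

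## 3. Almost Small-Disturbance Input-to-State Stability

The following assumption is in force throughout Sections 3 and 4.

**Assumption 1.** The function $\mathcal J$ is real analytic on an open set $\mathcal Z\subset\mathbb R^n$, has compact sublevel sets, and has minimum value $\mathcal J^*$. The number $h>\mathcal J^*$ is a regular value, and $\Omega=\{\mathcal J\le h\}$. Every critical point in $\Omega$ is a global minimizer or a strict saddle. The step size satisfies $0<\eta<1/L$, where $L$ is a Lipschitz constant of $\nabla\mathcal J$ on $\Omega$.

The perturbed algorithm is
$$z(k+1)=F_k(z(k)),\qquad F_k(z)=z-\eta\big(\nabla\mathcal J(z)+e_k(z)\big), \tag{2}$$
where each $e_k:\mathcal Z\to\mathbb R^n$ is continuously differentiable. Put $|e_k|=\max_\Omega\|e_k\|$ and $\|e\|_\infty=\sup_k|e_k|$. Let $\operatorname{Lip}(e)$ be the supremum of the Lipschitz constants of the $e_k$ on $\Omega$. The perturbation is *$d$-small* if $\|e\|_\infty\le d$ and $\operatorname{Lip}(e)\le d$. It is *additive* if every $e_k$ is constant, which is the model of [9].

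Some bound on $\operatorname{Lip}(e)$ is unavoidable. An error equal to $-\nabla\mathcal J$ near a saddle can have arbitrarily small amplitude, and it freezes an open set.

Let $\mathcal S$ be the set of strict saddles in $\Omega$. It is compact by Lemma 1, and we assume that it is nonempty. Fix $h_0$ with $\mathcal J^*<h_0<\min_{\mathcal S}\mathcal J$, and define
$$\mathcal T_k=\{z(0)\in\Omega:\ \mathcal J(z(j))\ge h_0\text{ for }0\le j\le k\},\qquad \mathcal T_\infty=\bigcap_k\mathcal T_k .$$
For a uniformly drawn initial point, $\operatorname{vol}\mathcal T_k/\operatorname{vol}\Omega$ is the probability of not having passed below the level $h_0$ by step $k$.

**Definition 1** (after [2,9]). System (2) is *almost small-disturbance ISS* on $\Omega$ if there are $d>0$ and a $\mathcal K$-function $\gamma$ such that, for each $d$-small perturbation and almost every $z(0)\in\Omega$,
$$\limsup_{k\to\infty}\mathcal J(z(k))-\mathcal J^*\le\gamma(\|e\|_\infty).$$

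The next three lemmas describe how the objective value evolves.

**Lemma 4.** *There are $d_0>0$ and $\Gamma\ge1$ with the following property. For every $d_0$-small perturbation, $F_k$ maps $\Omega$ injectively into itself, $\operatorname{vol}(\Omega\cap F_k^{-1}(X))\le\Gamma\operatorname{vol}X$ for Borel sets $X$, and*
$$\mathcal J(F_k(z))\le\mathcal J(z)-\frac\eta2\|\nabla\mathcal J(z)\|^2+\frac\eta2|e_k|^2,\qquad z\in\Omega. \tag{3}$$

**Proof.** Since $h$ is regular, $\Omega$ is the closure of its interior, so $\|\nabla^2\mathcal J\|\le L$ on $\Omega$. Choose $h'>h$ such that $\|\nabla^2\mathcal J\|\le1/\eta$ on $\{\mathcal J\le h'\}$. Write $g=\nabla\mathcal J(z)$. While the segment $z-s(g+e_k(z))$, $0\le s\le\eta$, remains in this set, Taylor's formula gives
$$\mathcal J\big(z-s(g+e_k(z))\big)\le\mathcal J(z)-\tfrac s2\|g\|^2+\tfrac s2|e_k|^2 .$$
If $\eta d_0^2<h'-h$, the segment cannot leave the set, and (3) follows.

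If $\|g\|\ge d_0$, the value does not increase. Otherwise, for small $d_0$, the point $z$ is close to a critical point and $\mathcal J(z)\le h-\eta d_0^2$. In both cases $F_k(z)\in\Omega$. The remaining claims follow from $\|F_k(z)-F_k(z')\|\ge(1-\eta L-\eta d_0)\|z-z'\|$. ∎

All perturbations below are $d_0$-small. Let $m$ be the number of critical values in $\Omega$. For small $\sigma>0$, divide $[\mathcal J^*,h]$ into $2m$ ordered *zones*. These are the $m$ *bands* of values within $\sigma$ of a critical value, and the $m$ remaining intervals, called *gaps*.

**Lemma 5.** *There are $c_1,C_1,\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$. On any time interval on which $|e_j|\le c_1\sigma^\alpha$, the value $\mathcal J(z(j))$ never moves to a higher zone, and it spends at most $C_1\sigma^{1-2\alpha}$ steps in each gap.*

**Proof.** Let $c_1=2^{-1-\alpha}c_0$ and $D=\operatorname{dist}(\mathcal J(z(j)),\mathcal V)$. If $D\ge\sigma/2$, then (1) and (3) show that the value decreases by at least $\frac38\eta c_0^2D^{2\alpha}$. If $D<\sigma/2$, it increases by at most $\frac12\eta c_1^2\sigma^{2\alpha}$, which is below $\sigma/2$ for small $\sigma$. This proves the first claim.

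Within one gap, the values with $2^i\sigma<D\le2^{i+1}\sigma$ are covered by two intervals of length $2^i\sigma$. They are visited at most $2+C(2^i\sigma)^{1-2\alpha}$ times. Summing over the $O(\log(1/\sigma))$ possible indices $i$ proves the second claim. ∎

Decrease $\sigma_0$ so that, for $\sigma\le\sigma_0$, we have $\sigma\le c_1\sigma^\alpha$ and $h_0$ lies in the lowest gap.

**Lemma 6.** *There is a function $\epsilon(\sigma)$, tending to zero with $\sigma$, with the following property. Let $\sigma\le\sigma_0$, and let $q\ge2$, $s>C_1\sigma^{1-2\alpha}$ and $k\ge q^{2m}s$ be integers. Suppose that $|e_j|\le\sigma$ for $s\le j\le k$. Then each $z(0)\in\mathcal T_k$ admits $t\in\{s,qs,\dots,q^{2m-1}s\}$ such that the path $z(t),\dots,z(qt)$*

1. *stays within $\epsilon(\sigma)$ of $\mathcal S$ and has steps of length at most $\epsilon(\sigma)$;*
2. *has total length at most $2\sqrt{\eta k\sigma}+2\eta k\sigma$.*

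**Proof.** There are $2m+1$ times $s,qs,\dots,q^{2m}s$ and $2m$ zones. By Lemma 5, the value stays in one zone between two consecutive such times $t$ and $qt$. Since $qt-t\ge s$, this zone is a band. By (3),
$$\max_{t\le j<qt}\|\nabla\mathcal J(z(j))\|^2\le\frac{4\sigma}\eta+\sigma^2,\qquad \sum_{t\le j<qt}\|\nabla\mathcal J(z(j))\|^2\le\frac{4\sigma}\eta+k\sigma^2 .$$
The critical points in the compact set $\{h_0\le\mathcal J\le h\}$ are exactly $\mathcal S$, so the first inequality gives claim 1. The second inequality and the Cauchy–Schwarz inequality give claim 2. ∎

## 4. Robustness Analysis in the Presence of Saddle Points

### 4.1 Small-Disturbance ISS in Probability

We first bound the volume of the initial points whose trajectories move slowly near a set of saddles.

**Lemma 7.** *Let $S\subset\mathcal S$ be compact. Suppose that, for some $r\in\{1,\dots,n\}$,*
$$\lambda_r<\lambda_{r+1}\quad\text{and}\quad\prod_{i=1}^r(1-\eta\lambda_i)>1\qquad\text{on }S. \tag{4}$$
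*Then there are $\rho,q_0,C>0$ such that the following holds whenever $\operatorname{Lip}(e)\le\rho$, for all integers $q\ge q_0$ and $t\ge1$. The points $z(0)\in\Omega$ for which $z(t),\dots,z(qt)$ stay within $\rho$ of $S$, with steps of length at most $\rho$, have volume at most $Ce^{-t}$.*

**Proof.** *Cones.* For $p\in S$, let $A_p=I-\eta\nabla^2\mathcal J(p)\in\mathbb S^n_{++}$. Let $E_p$ be the span of the eigenvectors for $\lambda_1(p),\dots,\lambda_r(p)$, with orthogonal projector $\Pi_p$. It depends continuously on $p$. Put
$$\mathcal C_p=\{v:\|v-\Pi_pv\|\le\beta\|\Pi_pv\|\}.$$
By (4), $A_p$ maps $\mathcal C_p$ into a uniformly narrower cone. For small $\beta>0$, it also expands $r$-volume uniformly on the $r$-planes in $\mathcal C_p$.

By compactness, there are $b>1$ and $\varepsilon>0$ with the following property. If $p,p'\in S$, $\|p-p'\|\le\varepsilon$ and $\|M-A_p\|\le\varepsilon$, then $M\mathcal C_p\subset\mathcal C_{p'}$, and $M$ multiplies $r$-volume on the $r$-planes in $\mathcal C_p$ by at least $b^2$.

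*Itineraries.* Choose $\rho_1\le\varepsilon/7$ so that each closed ball $B(p,3\rho_1)$, $p\in S$, lies in the interior of $\Omega$, and $\eta\|\nabla^2\mathcal J-\nabla^2\mathcal J(p)\|\le\varepsilon/2$ on it. Take a $\rho_1$-net of $S$ with $N$ points and an integer $T$ with $N^{1/T}\le b$. Set $\rho=\min\{\rho_1/T,\ \varepsilon/(2\eta)\}$ and $l=(q-1)t$.

Each trajectory under consideration has an itinerary of net points $p_t,\dots,p_{qt}$, constant on consecutive blocks of $T$ steps, with $z(j)\in B(p_j,3\rho_1)$ and $\|p_{j+1}-p_j\|\le\varepsilon$. There are at most $N^{1+l/T}\le Nb^l$ such itineraries.

*Volume.* Fix an itinerary, and let $X$ be the compact set of states $z(t)$ whose iterates lie in these balls. Let $P$ be an affine $r$-plane parallel to $E_{p_t}$. On $B(p_j,3\rho_1)$, the derivative $DF_j$ and its averages along segments are within $\varepsilon$ of $A_{p_j}$. By induction, the difference of any two trajectories starting in $X\cap P$ lies in $\mathcal C_{p_j}$ at time $j$.

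Hence the image of $X\cap P$ at time $qt$ is a $\beta$-Lipschitz graph over a subset of an $r$-ball of radius $3\rho_1$. Its $r$-volume is at most $C$. The map onto this image is injective. Its $r$-Jacobian is at least $b^{2l}$, because the tangent planes also stay in the cones. By the area formula, $X\cap P$ has $r$-volume at most $Cb^{-2l}$, and Fubini's theorem gives $\operatorname{vol}X\le Cb^{-2l}$.

Summing over itineraries and pulling back to time zero by Lemma 4 gives the bound $C\Gamma^tb^{-(q-1)t}$. Choose $q_0\ge2$ with $\Gamma b^{-(q_0-1)}\le e^{-1}$. ∎

**Theorem 1.** *Under Assumption 1, there are $d,c,C>0$ such that every $d$-small perturbation has the following properties.*

1. *For all $k\ge0$,*
$$\operatorname{vol}\mathcal T_k\le C\exp\big(-c\min\{k,\ 1/\|e\|_\infty\}\big).$$
2. *If $\limsup_k k|e_k|<c$, then $\operatorname{vol}\mathcal T_\infty=0$.*
3. *If $z(0)\in\Omega\setminus\mathcal T_k$, then for all $l\ge1$,*
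$$\mathcal J(z(k+l))-\mathcal J^*\le C\,l^{-1/(2\alpha-1)}+C\|e\|_\infty^{1/\alpha}. \tag{5}$$

**Proof.** For $p\in\mathcal S$, condition (4) holds on $S=\{p\}$ with $r$ equal to the number of negative eigenvalues. Let $\rho_p$ be given by Lemma 7. Cover $\mathcal S$ by finitely many balls $B(p,\rho_p/2)$. Let $\rho$ be the smallest of the corresponding $\rho_p$, let $q$ be an integer exceeding the corresponding $q_0$, and put $d=\min\{d_0,\rho\}$. Choose $a>0$ with $2\sqrt{\eta a}+2\eta a\le\rho/4$.

For large $k$, set $\sigma=a/k$ and $s=\lfloor k/q^{2m}\rfloor$. Since $2\alpha-1<1$, we have $s>C_1\sigma^{1-2\alpha}$. We also have $\epsilon(\sigma)\le\rho/4$. If $|e_j|\le\sigma$ on $[s,k]$, the path provided by Lemma 6 starts within $\rho/4$ of $\mathcal S$ and has length at most $\rho/4$. It therefore stays in one of the balls $B(p,\rho_p)$. Apply Lemma 7 and sum over the finitely many choices of $p$ and $t$. For all large $k$, this gives
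$$|e_j|\le a/k\ \text{ for }s\le j\le k\quad\Longrightarrow\quad\operatorname{vol}\mathcal T_k\le Ce^{-s}. \tag{6}$$

The sets $\mathcal T_k$ decrease with $k$. Claim 1 follows by applying (6) with the horizon $\min\{k,\lfloor a/\|e\|_\infty\rfloor\}$ and absorbing short horizons into $C$. If $c\le a/(2q^{2m})$, the hypothesis of claim 2 implies that of (6) for all large $k$, which proves claim 2.

For claim 3, let $\sigma=C'(l^{-1/(2\alpha-1)}+\|e\|_\infty^{1/\alpha})$, with $C'$ so large that $\|e\|_\infty\le c_1\sigma^\alpha$ and $l>C_1\sigma^{1-2\alpha}$. If $\sigma>\sigma_0$, then (5) holds after enlarging $C$. Otherwise, by time $k$ the value has reached the lowest gap or the lowest band. By Lemma 5, it lies in the lowest band at time $k+l$. ∎

### 4.2 Stabilization by Slow Motion

The next lemma produces traps. Let $\mathcal P$ be a connected open subset of a Euclidean space. Let $A:\mathcal P\to\mathbb S^n_{++}$ be smooth, with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and set $\mu_{n+1}=0$. Fix $r\in\{1,\dots,n\}$.

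**Definition 2.** A point $p$ is a *conical crossing of order $j<r$* if $\mu_j=\mu_{j+1}$ is the only equality among $\mu_1,\dots,\mu_{r+1}$ at $p$, and the linear map
$$\xi\mapsto\big(v^\top DA(p)[\xi]v-w^\top DA(p)[\xi]w,\ \ v^\top DA(p)[\xi]w\big)$$
is onto $\mathbb R^2$. Here $v,w$ is an orthonormal basis of the double eigenspace.

**Lemma 8.** *Suppose that*

1. *the set $\mathcal P^\circ=\{\mu_1>\dots>\mu_r\}$ is connected and dense in $\mathcal P$;*
2. *there is a conical crossing of each order $j<r$;*
3. *$\mu_1\cdots\mu_r<1$ at some point.*

*Then there is $C$ such that, for every large $N$, there is a periodic sequence $p_k\in\mathcal P$ of period $P\le CN$, with $\|p_{k+1}-p_k\|\le C/N$, for which $A(p_{P-1})\cdots A(p_0)$ has spectral radius at most $1/2$.*

**Proof.** Choose $p\in\mathcal P^\circ$ with $\nu:=(\mu_1(p)\cdots\mu_r(p))^{1/r}<1$. Use an orthonormal basis in which $D=A(p)$ is diagonal with nonincreasing entries. If $r=1$, the constant sequence $p$ with period $N$ works. Assume $r\ge2$.

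Wherever $\mu_j>\mu_{j+1}$, the largest eigenvalue of $\Lambda^jA$ is simple. Its unit eigenvector $W_j$ is the wedge product of the first $j$ eigenvectors of $A$, and is defined up to sign.

*Step 1: a cube of loops.* Near a conical crossing of order $j$, the spectral subspace of $\mu_j,\mu_{j+1}$ has a smooth orthonormal frame $v,w$. In this frame, $A$ is a multiple of the identity plus
$$\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix}.$$
By Definition 2, $(u_1,u_2)$ is a submersion at the crossing. Take a small closed disk centered at the crossing on which $(u_1,u_2)$ are coordinates and the other inequalities among $\mu_1,\dots,\mu_{r+1}$ stay strict.

The $j$th eigenvector is $v\cos(\theta/2)+w\sin(\theta/2)$, where $\theta$ is the polar angle of $(u_1,u_2)$. It changes sign around the boundary of the disk, while the first $j-1$ eigenvectors extend over the disk. Thus $W_j$ changes sign.

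Join $p$ to a boundary point of the disk by a polygonal path in $\mathcal P^\circ$. Let $\gamma_j^1$ follow this path, go once around the boundary, and return. Contracting the boundary circle inside the disk gives uniformly Lipschitz loops $\gamma_j^{t_j}$, $t_j\in[0,1]$, where $\gamma_j^0$ only goes out and back. For $i\ne j$, $i<r$, these loops are contractible in $\{\mu_i>\mu_{i+1}\}$.

For $t\in[0,1]^{r-1}$, let $\gamma^t:[0,1]\to\mathcal P$ be the concatenation of $\gamma_1^{t_1},\dots,\gamma_{r-1}^{t_{r-1}}$. On the faces $t_j\in\{0,1\}$, the whole loop lies in $\{\mu_j>\mu_{j+1}\}$. Continuation along it returns $W_j$ to itself if $t_j=0$, and to $-W_j$ if $t_j=1$.

*Step 2: signs of the minors.* Put
$$M(t)=A\big(\gamma^t(\tfrac{N-1}N)\big)\cdots A\big(\gamma^t(\tfrac1N)\big)A\big(\gamma^t(0)\big),$$
and let $\Delta_j(t)$ be its leading principal minor of order $j$. The loops lie in a compact set, so $\|M(t)^{\pm1}\|\le e^{CN}$.

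On a face $t_j\in\{0,1\}$, choose $W_j(s)$ continuously along the loop. Let $\mathcal C(s)$ be the convex cone of vectors making an angle less than $\pi/4$ with $W_j(s)$. The ratio $\mu_{j+1}/\mu_j$ is uniformly below one on these loops, so $\Lambda^jA(\gamma^t(s))$ maps $\mathcal C(s)$ into a uniformly narrower cone. For large $N$, that cone lies in $\mathcal C(s+1/N)$. Hence $\Lambda^jM(t)W_j(0)\in\mathcal C(1)$.

Since $\Delta_j(t)=\langle\Lambda^jM(t)W_j(0),W_j(0)\rangle$, we obtain
$$\Delta_j\ge e^{-CN}\ \text{ on }\{t_j=0\},\qquad \Delta_j\le-e^{-CN}\ \text{ on }\{t_j=1\}. \tag{7}$$

*Step 3: cancellation.* After the loop, wait at $p$ for $T$ steps. The resulting product is $G(t)=D^TM(t)$, where $D^T$ is the $T$th power of $D$. Put $a_j(t)=\operatorname{Tr}\Lambda^jG(t)$. With all eigenvalues evaluated at $p$, and $\varrho=\max_{j<r}\mu_{j+1}/\mu_j<1$, expansion in principal minors gives
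$$a_j(t)=(\mu_1\cdots\mu_j)^T\big(\Delta_j(t)+O(e^{CN}\varrho^T)\big),\qquad j<r .$$
Take $T=C'N$ with a large integer $C'$. By (7) and Lemma 2, there is $t$ with $a_1(t)=\dots=a_{r-1}(t)=0$.

For $j\ge r$ we have $\mu_1\cdots\mu_j\le\nu^j$, so $|a_j(t)|\le e^{CN}\nu^{jT}$. Every eigenvalue of $G(t)$ therefore has modulus at most
$$2\max_j|a_j(t)|^{1/j}\le2e^{CN}\nu^T .$$
This is at most $1/2$ when $C'$ is large. ∎

### 4.3 The Dichotomy

**Definition 3.** For a connected component $\Sigma$ of $\mathcal S$, let $r(\Sigma)$ be the smallest $r\in\{1,\dots,n\}$ such that $\lambda_r<\lambda_{r+1}$ everywhere on $\Sigma$. The component is *volume-repelling* if
$$\prod_{i=1}^{r(\Sigma)}\big(1-\eta\lambda_i(z)\big)>1\qquad\text{for every }z\in\Sigma. \tag{8}$$

The product is $1-\eta(\lambda_1+\dots+\lambda_r)+O(\eta^2)$. Thus eigenvalues that are linked by crossings anywhere on $\Sigma$ must be expanding as a group everywhere on $\Sigma$.

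**Theorem 2.** *Let Assumption 1 hold.*

**(a)** *If every component of $\mathcal S$ is volume-repelling, there are $d,c,C>0$ such that $\operatorname{vol}\mathcal T_k\le Ce^{-ck}$ for all $k$ and all $d$-small perturbations. In particular, $\operatorname{vol}\mathcal T_\infty=0$.*

**(b)** *Otherwise, for every sufficiently small $\ell>0$ there are $c,C>0$ such that, for all sufficiently small $\delta>0$,*
$$e^{-C/\delta}\le\sup\big\{\operatorname{vol}\mathcal T_\infty:\ \|e\|_\infty\le\delta,\ \operatorname{Lip}(e)\le\ell\big\}\le e^{-c/\delta}.$$
*The lower bound is achieved by a periodic perturbation that creates an exponentially stable periodic orbit consisting of strict saddles of $\mathcal J$.*

*Consequently, (2) is almost small-disturbance ISS on $\Omega$ if and only if every component of $\mathcal S$ is volume-repelling.*

**Proof.** **(a)** Apply Lemma 7 to each component $\Sigma$ with $r=r(\Sigma)$, and take common constants $\rho$ and $q$. Fix $\sigma\le\sigma_0$ such that $\epsilon(\sigma)\le\rho$ and $3\epsilon(\sigma)$ is less than the distance between distinct components. Let $d=\min\{d_0,\rho,\sigma\}$ and $s=\lfloor k/q^{2m}\rfloor$. For large $k$, the path given by Lemma 6 stays near a single component. Lemma 7 then gives $\operatorname{vol}\mathcal T_k\le Ce^{-s}$.

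**(b)** The upper bound follows from Theorem 1. For the lower bound, let (8) fail at $z^\circ\in\Sigma$, and put $r=r(\Sigma)$. By minimality of $r$, each $j<r$ has a point $z^j\in\Sigma$ with $\lambda_j(z^j)=\lambda_{j+1}(z^j)$. By Lemma 1, there is a Lipschitz path $\pi:\mathbb R\to\Sigma$ through all these points and $z^\circ$.

For a fixed $\varepsilon\in(0,\frac12]$ with $\eta(L+\varepsilon)<1$, define
$$\mathcal P=\{(u,X)\in\mathbb R\times\mathbb S^n:\ \|X-\nabla^2\mathcal J(\pi(u))\|<\varepsilon\},\qquad A(u,X)=I-\eta X .$$
The set $\mathcal P$ is open and connected, and $A$ is a submersion. We check the hypotheses of Lemma 8.

- Hypothesis 1 follows from Lemma 3.
- For hypothesis 2, perturb the eigenvalues of $\nabla^2\mathcal J(z^j)$ slightly so that only the $j$th and $(j+1)$st coincide. The crossing is conical because $A$ is a submersion.
- Hypothesis 3 holds at $X=\nabla^2\mathcal J(z^\circ)+\frac\varepsilon2I$.

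Let $(u_k,X_k)$ be the resulting periodic sequence. Put $z_k=\pi(u_k)$ and $S_k=X_k-\nabla^2\mathcal J(z_k)$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one on $B(0,\frac12)$, and supported in $B(0,1)$. Define
$$e_k(z)=\frac{z_k-z_{k+1}}\eta+\chi\Big(\frac{z-z_k}\delta\Big)S_k(z-z_k).$$
Then $\operatorname{Lip}(e)\le C_\chi\varepsilon\le\ell$, provided $\varepsilon$ was chosen small in terms of $\ell$. With $N=\lceil C/\delta\rceil$ and $C$ large, also $\|e\|_\infty\le\delta$. Since $\nabla\mathcal J(z_k)=0$,
$$F_k(z_k)=z_{k+1},\qquad DF_k(z_k)=I-\eta X_k .$$
So the period map $\Psi$ fixes $z_0$, and $G=D\Psi(z_0)$ has spectral radius at most $1/2$.

It remains to estimate the basin of attraction. The period is $O(N)$, so $\|G\|\le e^{CN}$. Schur triangularization gives
$$\sup_{i\ge0}(4/3)^i\|G^i\|\le C(1+\|G\|)^{n-1}.$$
Hence the norm $\|v\|_*=\sup_{i\ge0}(4/3)^i\|G^iv\|$ satisfies
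$$\|v\|\le\|v\|_*\le e^{CN}\|v\|,\qquad\|Gv\|_*\le\tfrac34\|v\|_* .$$

Trajectories starting within $e^{-CN}$ of $z_0$ remain within $\delta/2$ of the orbit for one period. The errors are affine there, so $\|D^2\Psi\|\le e^{CN}$ on this ball. Therefore $\Psi$ contracts a $\|\cdot\|_*$-ball of radius $e^{-C'N}$ toward $z_0$ by the factor $7/8$. For small $\delta$ this ball lies in $\mathcal T_\infty$, and its volume is at least $e^{-C''/\delta}$.

Finally, (a) and (5) give the property in Definition 1. In case (b), the optimality gap stays at least $h_0-\mathcal J^*$ on an open set, for arbitrarily small perturbations, so the property fails. ∎

**Corollary 1.** *Under Assumption 1, system (2) is almost small-disturbance ISS on $\Omega$ if, on each component of $\mathcal S$, either the number of negative Hessian eigenvalues or the multiplicity of $\lambda_1$ is constant. In particular, this is always so when $n\le2$.*

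**Proof.** Let $r'$ be the constant in question. Then $\lambda_{r'}<0$ and $\lambda_{r'}<\lambda_{r'+1}$ on $\Sigma$. Hence $r(\Sigma)\le r'$, and every factor in (8) exceeds one. If $n\le2$ and $\Sigma$ is not a point, the Hessian is singular throughout $\Sigma$, so it has exactly one negative eigenvalue. ∎

Corollary 1 covers isolated saddles, which gives a discrete-time counterpart of [4] for gradient descent, with an exponential escape rate. It also covers Morse–Bott functions and components that are orbits of orthogonal symmetries.

The trap in Theorem 2 uses errors that depend slightly on the state. Under a nondegeneracy condition, additive errors are enough.

**Theorem 3.** *Let Assumption 1 hold, and let the product in (8) be less than one somewhere on a component $\Sigma$. Put $r=r(\Sigma)$. Suppose that every point of $\Sigma$ at which two of $\lambda_1,\dots,\lambda_r$ coincide is a conical crossing of $z\mapsto I-\eta\nabla^2\mathcal J(z)$. Then there are arbitrarily small periodic additive perturbations for which $\mathcal T_\infty$ has nonempty interior.*

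**Proof.** Given $\delta>0$, let $\mathcal P\subset\Omega$ be a small connected open neighborhood of $\Sigma$ on which $\mathcal J>h_0$ and $\|\nabla\mathcal J\|\le\delta/2$. Near a conical crossing, the set of coincidences is the zero set of the submersion $(u_1,u_2)$. By compactness of $\Sigma$, we may therefore assume that $\mathcal P\setminus\mathcal P^\circ$ is a relatively closed submanifold of codimension two. Crossings of all orders $j<r$ exist by minimality of $r$.

Lemma 8 now gives a periodic sequence $z_k\in\mathcal P$. Put $e_k=(z_k-z_{k+1})/\eta-\nabla\mathcal J(z_k)$. For large $N$ we have $\|e\|_\infty\le\delta$, and $(z_k)$ is an exponentially stable periodic orbit of (2). ∎

**Remark 1.** Suppose that $\mathcal Z=\mathbb R^n$, that the bounds $L$ and $d$ hold on all of $\mathbb R^n$, and that $\|\nabla\mathcal J\|\ge2d$ outside $\Omega$. The last condition is the $\mathcal K$-PL condition of [9], imposed only far from the minimizers. Every trajectory then enters $\Omega$, and preimages of null sets under $F_k$ are null. The almost-everywhere conclusions therefore hold on all of $\mathbb R^n$, with a margin $d$ independent of the initial point.

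**Remark 2.** The constants depend on $\mathcal J$, $h$, $h_0$ and $\eta$. Dependence on the landscape is unavoidable, since even exact gradient descent can need time exponential in the dimension to pass the saddles [11].

## 5. Application to the Overparameterized LQR Problem

Let $\mathcal J_2(K)$ be the continuous-time LQR cost of [9], for a stabilizable plant with $n_x$ states, $n_u$ inputs and positive definite weights. It is a rational function on the stabilizing gains, its sublevel sets are compact, and its only critical point is the optimal gain $K^*$ [9, Section 5].

Two-layer policies $K=UV$ are studied in [10]. Take $U\in\mathbb R^{n_u\times n_h}$ and $V\in\mathbb R^{n_h\times n_x}$ with $n_h\ge\min\{n_u,n_x\}$. On the set where $UV$ is stabilizing, add the usual balancing penalty [12]:
$$\mathcal J(U,V)=\mathcal J_2(UV)+\tfrac14\|D\|_F^2,\qquad D=U^\top U-VV^\top .$$

**Corollary 2.** *For every regular value $h>\mathcal J^*$ and every $\eta<1/L$, the conclusions of Theorem 1 hold for this objective. If the critical points in $\Omega$ yield only finitely many gains $UV$, the algorithm is almost small-disturbance ISS on $\Omega$.*

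**Proof.** We verify Assumption 1 by the standard calculation for factorized objectives [10,12]. The identity
$$\|U^\top U+VV^\top\|_F^2=\|D\|_F^2+4\|UV\|_F^2$$
shows that the sublevel sets are compact.

Put $G=\nabla\mathcal J_2(UV)$. At a critical point, $GV^\top+UD=0$ and $U^\top G-DV=0$, so $U^\top UD+DVV^\top=0$. Taking the inner product with $D$ gives $UD=0$ and $DV=0$. Hence $D^3=0$, and so $D=0$. If $G=0$, the point is a global minimizer.

Otherwise, choose unit singular vectors $a,b$ of $G$ with $a^\top Gb=-\|G\|$. Then $U^\top a=0$ and $Vb=0$. Since $D=0$, the matrices $U$ and $V^\top$ have the same kernel, and their common rank is less than $\min\{n_u,n_x\}$. Let $w$ be a unit vector in this kernel. Then
$$\mathcal J(U+taw^\top,V+twb^\top)=\mathcal J_2(UV+t^2ab^\top)=\mathcal J(U,V)-t^2\|G\|+O(t^4),$$
so the point is a strict saddle. If $\Omega$ contains no saddle, the conclusions follow from Lemma 5 alone.

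Finally, a balanced factorization of $K$ satisfies $UU^\top=(KK^\top)^{1/2}$ and $V^\top V=(K^\top K)^{1/2}$. It is therefore unique up to $(U,V)\mapsto(UO,O^\top V)$ with $O$ orthogonal, and this symmetry preserves the Hessian spectrum. Under the finiteness hypothesis, Corollary 1 applies. ∎

## 6. Examples

Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and put $f_i(x)=\frac13+a_i^\top x$. For $(x,y)\in\mathbb R^2\times\mathbb R^3$, consider
$$\mathcal J(x,y)=\Phi(\|x\|)+\frac14\|y\|^4+\frac12\sum_{i=1}^3f_i(x)y_i^2 . \tag{9}$$
Here $\Phi$ is smooth and even, has at least quartic growth, and satisfies $\Phi''(0)<0$. For some $R\ge1$, its derivative $\Phi'$ is negative on $(0,1)$, zero on $[1,R]$, and positive and convex on $(R,\infty)$.

**Lemma 9.** *The function (9) has compact sublevel sets. Each critical point is a strict saddle or a global minimizer, and the minimizers satisfy $\|x\|>R$.*

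**Proof.** The coupling term is cubic, so the sublevel sets are compact. We have $\partial_{y_i}\mathcal J=(f_i(x)+\|y\|^2)y_i$. There are three kinds of critical points.

If $y=0$, then $x=0$ or $1\le\|x\|\le R$. These points are strict saddles, because $\Phi''(0)<0$ and $\min_if_i(x)\le\frac13-\frac12\|x\|$.

If $y_iy_j\ne0$ with $i\ne j$, consider the $y$-direction with entries $y_j$ and $-y_i$ in positions $i$ and $j$. The Hessian quadratic form vanishes on it, but the mixed derivative with $x$ is $y_iy_j(a_i-a_j)\ne0$. So the Hessian is indefinite.

If only $y_i$ is nonzero, the critical point equations give $x=-ta_i$, $y_i^2=t-\frac13$ and $\Phi'(t)=\frac12(t-\frac13)$. Thus $t>R$. The function $\Phi'(t)-\frac12(t-\frac13)$ is convex on $[R,\infty)$ and negative at $R$, so $t$ is unique. All points of this kind have the same value, and a global minimizer must be among them. ∎

The circle $\Sigma_0=\{\|x\|=1,\ y=0\}$ consists of strict saddles. Suppose that the errors have no $y$-component. Then $y_i$ is multiplied at each step by $1-\eta(f_i(x)+\|y\|^2)$. As long as these factors are nonnegative,
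$$\|y(k)\|\le\|y(0)\|\exp\Big(-\frac{\eta k}3+\eta\Big\|\sum_{j<k}x(j)\Big\|\Big). \tag{10}$$
Thus $y$ decays if $x$ rotates enough to keep its running mean small. Below we identify $\mathbb R^2$ with $\mathbb C$.

### 6.1 A Quartic Polynomial Trapped by Additive Errors

Take $\Phi(t)=\frac14(t^2-1)^2$, any regular value $h>0$, and $\eta<1/L$. Assumption 1 holds by Lemma 9. On $\Sigma_0$, the Hessian eigenvalues are $2,0,f_1,f_2,f_3$. Here $r(\Sigma_0)=4$, and the product in (8) is at most $e^{-\eta}$.

**Theorem 4.** *For this polynomial there is $C>0$ such that, for every small $\delta>0$, some additive perturbation satisfies*
$$|e_k|\le\min\Big\{\delta,\frac C{k+1}\Big\}\quad\text{for all }k,\qquad\operatorname{vol}\mathcal T_\infty\ge e^{-C/\delta}.$$

**Proof.** Let $\omega=\max\{24,2/\eta\}$, and let $k_0\ge72\omega$ be large. Define
$$s_k=\frac\omega{k+k_0},\qquad\bar x_k=(1+s_k)(k+k_0)^{\mathrm i\omega}.$$
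Choose $e_k$, with zero $y$-component, so that $(\bar x_k,0)$ solves (2). Then $|e_k|\le C_2/(k+k_0)$, with $C_2$ independent of $k_0$.

Suppose that $\|x(0)-\bar x_0\|\le s_0/2$ and $\|y(0)\|\le\frac12s_0e^{-\eta k_0/12}$. We prove by induction that
$$\|x(k)-\bar x_k\|\le s_k/2,\qquad\|y(k)\|\le s_k/2. \tag{11}$$
Points satisfying (11) are close to $\Sigma_0$, so they lie in $\Omega$, where the factors in (10) are nonnegative.

Assume (11) up to time $k$. On the segment from $\bar x_k$ to $x(k)$ we have $\|x\|\ge1+s_k/2$. The Hessian of $\Phi(\|x\|)$ has eigenvalues $\|x\|^2-1$ and $3\|x\|^2-1$, which lie in $[s_k,L]$ there. Since $s_{k+1}\ge s_k-\eta s_k^2/2$,
$$\|x(k+1)-\bar x_{k+1}\|\le(1-\eta s_k)\frac{s_k}2+\frac{\eta s_k^2}8\le\frac{s_{k+1}}2 .$$

For $j\le k$, the point $x(j)$ is within $3s_0$ of $\int_j^{j+1}(t+k_0)^{\mathrm i\omega}dt$. With $l=k+1$, it follows that
$$\Big\|\sum_{j<l}x(j)\Big\|\le\frac{l+2k_0}\omega+3s_0l\le\frac{l+k_0}{12}.$$
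By (10), $\|y(l)\|\le\frac12s_0e^{-\eta l/4}$. This is at most $s_l/2$, because $k_0\ge4/\eta$. The induction is complete.

All these trajectories stay near $\Sigma_0$ and approach it. Their initial points have volume at least $cs_0^5e^{-\eta k_0/4}$. Take $k_0=\lceil C_2/\delta\rceil$. ∎

Thus the scales $1/\|e\|_\infty$ and $1/k$ in Theorem 1 cannot be improved, even for polynomial objectives and additive errors.

### 6.2 A Smooth Objective That Traps Exact Gradient Descent

Without analyticity, the objective itself can supply the rotation. We use a spiral groove, a classical source of nonconvergent gradient trajectories [1].

**Theorem 5.** *There is a $C^\infty$ function on $\mathbb R^5$, with compact sublevel sets and with every critical point a global minimizer or a strict saddle, that has the following property. For each $\eta\in(0,\frac12]$, exact gradient descent approaches a circle of strict saddles from a nonempty open set of initial points.*

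**Proof.** Take (9) with $R=2$. Write $x=(1+1/w)e^{\mathrm i\theta}$ and $\phi=w-\theta$. For large $\theta_*$, the pair $(\theta,w)$ gives coordinates on the spiral strip $\{|\phi|<1,\ \theta>\theta_*\}$. With $\kappa=1/100$, put
$$\psi(x)=\zeta(\theta)B(\phi)e^{-\kappa\theta}.$$
Here $B$ is smooth, supported in $(-1,1)$, and equal to $1+\phi^2$ for $|\phi|\le\frac12$. The smooth cutoff $\zeta$ vanishes near $\theta_*$ and equals one beyond $\theta_*+1$.

Each derivative of $\psi$ is bounded by a power of $w$ times $e^{-\kappa w}$. Hence $\psi$ extends by zero to a smooth function, which is arbitrarily small in $C^2$ when $\theta_*$ is large.

Let $\tilde{\mathcal J}=\mathcal J+\chi(y)\psi(x)$, where the smooth cutoff $\chi$ equals one for $\|y\|\le\frac1{20}$ and vanishes for $\|y\|\ge\frac1{10}$. At each point in the support of the added term, some $\partial^2_{y_i}\mathcal J$ is less than $-\frac18$. So, for large $\theta_*$, every critical point of $\tilde{\mathcal J}$ there is a strict saddle. The other critical points are unchanged, and Lemma 9 gives the required landscape.

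Put $\tau=\eta e^{-\kappa\theta}$. In the region $|\phi|\le\kappa/100$, $\|y\|\le e^{-\kappa\theta}$, one gradient step produces
$$\Delta\theta=\tau\Big(\frac{\kappa(1+\phi^2)+2\phi}{\|x\|^2}+o(1)\Big),\qquad\Delta\phi=\tau\big(-2w^4\phi+O(1)\big),$$
uniformly as $\theta\to\infty$. Here we used $\|\nabla w\|=w^2$ and $\|\nabla\theta\|=1/\|x\|$. The effect of $y$ and the second-order terms are $o(\tau)$.

Since $w\to\infty$ and $\tau w^4\to0$, for large $\theta$ the step preserves $|\phi|\le\kappa/100$ and satisfies $|\Delta\theta/(\kappa\tau)-1|\le\frac1{40}$. Define
$$E(\theta)=\frac{e^{\kappa\theta}}{\eta\kappa},\qquad P(\theta)=\frac{E(\theta)e^{\mathrm i\theta}}{\kappa+\mathrm i}.$$
Then $P'=Ee^{\mathrm i\theta}$. For large $\theta$, we obtain $0<\Delta E\le2\kappa$ and $|x-\Delta P|\le\frac1{20}$.

Suppose that the iterates with $j<k$ lie in the region, starting from a large angle $\theta_0$. Summation gives
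$$E(\theta_k)\le E(\theta_0)+2\kappa k,\qquad\Big\|\sum_{j<k}x(j)\Big\|\le2E(\theta_0)+\frac k{12}.$$
The factors in (10) are nonnegative because $\eta\le\frac12$. Therefore
$$\|y(k)\|\le\|y(0)\|e^{2\eta E(\theta_0)-\eta k/4},$$
whereas $e^{\kappa\theta_k}$ grows at most linearly. If $\|y(0)\|$ is small enough, induction shows that the trajectory never leaves the region. Then $\theta_k\to\infty$ and $y(k)\to0$, so the trajectory approaches $\Sigma_0$. ∎

This is consistent with [15,20], which exclude convergence to a single strict saddle. The trajectories above have no limit point of that kind, since they wind around the whole circle, and they never approach a minimizer.

## 7. Conclusions

On a compact sublevel set of an analytic strict-saddle function, gradient descent with small, mildly state-dependent errors satisfies an ISS estimate outside an exponentially small set of initial points. The trapped set is null for all such errors exactly when every saddle component is volume-repelling. Otherwise its worst-case volume is $e^{-\Theta(1/\delta)}$.

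For purely additive errors, the criterion remains sufficient. We have shown that its failure leads to trapping when the failure is strict and the crossings are conical, and in the example of Theorem 4. The remaining degenerate cases are open. Unbounded saddle sets, as in factorizations without a balancing penalty, and momentum methods are also left for future work.
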